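\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\square$\par\vspace{2ex}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE\textbf{BULK UNIVERSALITY FOR A CLASS OF RANDOM MATRIX ENSEMBLES INDUCED BY LACUNARY SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
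\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. For uniformly distributed $(x_1,x_2)\in[0,1)^2$ we study the symmetric $N\times N$ matrices with entries
\[
X_{ij}=N^{-1/2}f_1(M_{i+j,1}x_1)\,f_2(M_{|i-j|,2}x_2).
\]
Here $f_1,f_2$ are periodic functions of bounded variation with mean zero and variance one, and $f_1$ has a symmetric distribution. Each of the two sequences either satisfies $M_{n+1}\geq n^{50}M_n$ for large $n$, or has ratios divisible by an integer $q\geq2$ while its function depends only on the first digit in base $q$. We prove that at every fixed energy in $(-2,2)$ the rescaled eigenvalues converge in distribution to the bulk process of the Gaussian orthogonal ensemble. Almost surely the semicircle law holds in the bulk down to the scale $N^{-1+\delta}$, and the bulk eigenvectors are completely delocalized. For $M_n=2^n$ this gives a sign matrix with GOE bulk statistics, each entry of which is the parity of two out of $3N$ random bits. The results are derived from a theorem on entrywise products of independent random Hankel and Toeplitz matrices with bounded standardized inputs, those of the Hankel matrix being symmetric.
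\end{abstract}

\vspace{3ex}

\section{Introduction}

\subsection*{Lacunary sequences}

A sequence $(M_n)$ of positive integers is lacunary if $\inf_n M_{n+1}/M_n>1$. Let $f$ be one-periodic and let $x$ be uniform on $[0,1)$. Although the variables $f(M_nx)$ are functions of one real number, they often obey the limit theorems for independent variables. Salem and Zygmund \cite{SZ47} proved the central limit theorem in the trigonometric case, and Kac \cite{K46} treated regular functions $f$ for $M_n=2^n$. For general sequences the answer depends on their arithmetic, see Aistleitner and Berkes \cite{AB10}.

\subsection*{Random matrix ensembles}

L\"obbe \cite{L14} carried this question over to random matrices. For two lacunary sequences and a periodic function $f$ of two variables he introduced the ensemble
\begin{equation}\label{ens}
X_N=\Big(N^{-1/2}f(M_{i+j,1}x_1,M_{|i-j|,2}x_2)\Big)_{1\leq i,j\leq N}.
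\end{equation}
Under a Diophantine condition he proved that the mean eigenvalue distribution converges to the semicircle law, which has density $\varrho(E)=(2\pi)^{-1}\sqrt{4-E^2}$ on $[-2,2]$. He also showed that this can fail for $M_n=2^n$. Bose and Mukherjee \cite{BM14} obtained the semicircle law for the closely related matrix
\begin{equation}\label{had}
X=\big(N^{-1/2}a_{i+j}b_{|i-j|}\big)_{1\leq i,j\leq N}
\end{equation}
with independent $a_s,b_d$. This is the entrywise product of a Hankel and a Toeplitz matrix.

Both results concern intervals of fixed length. A much finer property of Wigner matrices is that near any $E\in(-2,2)$ their individual eigenvalues are asymptotically distributed like those of the Gaussian orthogonal ensemble (GOE), see \cite{EY17,LSY}. We write $\mathrm{Sine}_1$ for the limiting point process, normalized to intensity one. This universality extends to entries with decaying correlations \cite{C16,AEK,EKS}. Adhikari and Lemm \cite{AL22} proved a version for matrices filled along an orbit of the doubling map, where every entry receives its own point of the orbit.

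These theorems do not apply to (\ref{ens}) and (\ref{had}), which use fewer than $3N$ inputs and in which the dependence does not decay. If the inputs are signs, the four entries at the corners of any rectangle with sides parallel to the two diagonals have the product $N^{-2}$. Global laws for other dense ensembles with $O(N)$ inputs are proved in \cite{ALY,BT26}. For one such ensemble Adhikari and Lemm \cite{AL20} proved a local law on scales $N^{-\theta}$ with $\theta<1/18$ and conjectured the optimal scale. Very recently bulk universality was obtained for random regular graphs of fixed degree \cite{O26} and for finite-volume Anderson models at weak disorder \cite{An26}. In those models an elementary change of the randomness affects boundedly many entries, whereas in (\ref{had}) it is typically a perturbation of rank comparable to $N$.

\subsection*{Main result}

Let $f$ be one-periodic and of bounded variation with $\int_0^1f=0$ and $\int_0^1f^2=1$. Let $(M_n)$ be an increasing sequence of positive integers. We call the pair \emph{admissible} if one of the following holds.
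\begin{itemize}
\item[(A)] $M_{n+1}\geq n^{50}M_n$ for all large $n$.
\item[(B)] For some integer $q\geq2$ the function $f$ is constant on every interval $[k/q,(k+1)/q)$, and all ratios $M_{n+1}/M_n$ are multiples of $q$.
\end{itemize}

\begin{theorem}\label{main}
Let $(f_1,(M_{n,1})_{n\geq2})$ and $(f_2,(M_{n,2})_{n\geq0})$ be admissible, and suppose that $f_1$ and $-f_1$ have the same distribution. Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of (\ref{ens}) with $f(x_1,x_2)=f_1(x_1)f_2(x_2)$, where $(x_1,x_2)$ is uniform on $[0,1)^2$.
\begin{itemize}
\item[(i)] For every $E\in(-2,2)$ the point process $\sum_i\delta_{N\varrho(E)(\lambda_i-E)}$ converges in distribution to $\mathrm{Sine}_1$.
\item[(ii)] Almost surely, for all $\kappa,\delta>0$ and uniformly over intervals $I\subset[-2+\kappa,2-\kappa]$ of length at least $N^{-1+\delta}$,
\[
\#\{i:\lambda_i\in I\}=(1+o(1))\,N\int_I\varrho .
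\]
\item[(iii)] Almost surely, for all $\kappa,\delta>0$ and all large $N$, every unit eigenvector $v$ with eigenvalue in $[-2+\kappa,2-\kappa]$ satisfies $\|v\|_\infty\leq N^{-1/2+\delta}$.
\end{itemize}
\end{theorem}

Write $G(z)=(X-z)^{-1}$ and $\av M=N^{-1}\Tr M$. Let $m$ be the Stieltjes transform of $\varrho$, so that $m^2+zm+1=0$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. In Section \ref{S4} we deduce Theorem \ref{main} from the following result.

\begin{theorem}\label{iid}
Let $(a_s)$ and $(b_d)$ be independent sequences of bounded i.i.d.\ variables with mean zero and variance one, the $a_s$ being symmetric. Then Theorem \ref{main}(i) holds for the matrix (\ref{had}). For all $\kappa,\delta>0$ there is $c>0$ such that w.o.p.
\begin{equation}\label{loc}
|\av{G(z)}-m(z)|\leq N^{-c},\qquad \max_i\im G_{ii}(z)\leq N^{\delta}
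\end{equation}
for all $z$ with $|\re z|\leq2-\kappa$ and $N^{-1+\delta}\leq\im z\leq N^{-1/2}$. Both statements remain true, uniformly, if the inputs with index at most $N^{1/5}$ are replaced by deterministic numbers from a fixed bounded set.
\end{theorem}

We do not treat functions $f$ which are not products, nonsymmetric $f_1$, or the spectral edges.

For the proof we flip the signs of the $a_s$ at random times. This preserves the law of $X$. We follow the resolvent along a characteristic, as in \cite{SW19,CEH}. The covariance of the noise has rank at most $2N$ and is therefore far from that of the GOE. Regarded as a map on matrices, however, it is a nearly optimal quantum expander in the sense of \cite{H07}. The main step, Proposition \ref{flow}, shows that this property survives compression to small spectral windows. To prove it we weight the covariance tensor by resolvents and find a closed system of inequalities for the Schatten norms of its flattenings.

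A typical flip moves the eigenvalues by a full level spacing, which is too much for a Lindeberg argument as in \cite{TV11}. The short antidiagonals in the corner of the matrix move them less. We give these a small Gaussian component, compare it with a GOE component, and apply the theorem of Landon, Sosoe and Yau \cite{LSY}. A degenerate Gaussian increment is also compared with a GOE increment in \cite{An26}.

\section{Preliminaries}

Throughout, $N$ is large. We write $A\lesssim B$ if $A\leq(\log N)^CB$, where $C$ may depend on all fixed parameters. The Schatten norms are $\|\cdot\|_q$, the operator norm is $\|\cdot\|$, and $q'$ is the exponent conjugate to $q$. The norm of a map on matrices with respect to $\|\cdot\|_2$ is $\|\cdot\|_{2\to2}$. Resolvent estimates which hold w.o.p.\ for each value of a parameter hold for all values simultaneously, by Lipschitz continuity and a net of polynomial size.

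We use three known results. First, let $\xi_s$ be independent and centred, and either uniformly bounded or standard Gaussian. By \cite{T12}, for deterministic real $N\times N$ matrices $B_s$ we have w.o.p.
\begin{equation}\label{hoef}
\Big\|\sum\xi_sB_s\Big\|\lesssim\Big\|\sum B_sB_s^T\Big\|^{1/2}+\Big\|\sum B_s^TB_s\Big\|^{1/2}.
\end{equation}
Second, for a bounded centred variable $a$ there is a variable $a^*$ with the same bound such that for smooth $F$
\begin{equation}\label{zb}
\E[aF(a)]=\E[a^2]\,\E[F'(a^*)],
\end{equation}
see \cite{GR97}. Third, let $W$ be a GOE matrix with covariance tensor
\[
\cW_{ijkl}=\E[W_{ij}W_{kl}]=N^{-1}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\]
The following is a special case of \cite[Theorem 2.2]{LSY}.

\begin{theorem}\label{lsy}
Fix $\sigma,c,C>0$ and let $g\geq N^{-1+\sigma}$ and $gN^\sigma\leq\tau\leq N^{-1/2-\sigma}$. Let $V$ be a deterministic real symmetric matrix with $\|V\|\leq N^C$. Suppose that $m_V(z)=\av{(V-z)^{-1}}$ satisfies $c\leq\im m_V(z)\leq C$ for $|\re z-E|\leq N^{-1/4}$ and $g\leq\im z\leq10$. Let $m_\tau$ be the solution of $m_\tau(z)=m_V(z+\tau m_\tau(z))$ in the upper half plane. Then the correlation functions of $V+\sqrt\tau W$ at $E$, rescaled by $N\pi^{-1}\im m_\tau(E+\ii0)$, converge to those of $\mathrm{Sine}_1$ against smooth compactly supported test functions, uniformly in $V$.
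\end{theorem}

\begin{lemma}\label{disc}
Let $F$ be analytic on $|\zeta|\leq2t$ with values in a normed space, and let $\|F\|\leq N^C$. If $\mu$ is the mean of $\|F\|$ over $|\zeta|=t$, then $\|F\|+t\|F'\|\lesssim\mu+N^{-2}$ on $|\zeta|\leq t$.
\end{lemma}

\textit{Proof.} By Cauchy's formula $\|F\|\leq\mu\log N$ on the circle of radius $t(1-1/\log N)$. We apply the three circles theorem with this radius and $2t$. At radius $t(1+1/\log N)$ the outer circle enters with exponent $O(1/\log N)$, so there $\|F\|\lesssim\mu+N^{-2}$. Cauchy's estimate gives the bound for $F'$.\done

In the rest of this section $X$ is given by (\ref{had}) with independent, uniformly bounded inputs. We allow $O(N^{1/5})$ of them to be deterministic and call these \emph{frozen}. The others are centred with variance $1+O(N^{-1/2})$. Put
\[
(H_s)_{ij}=N^{-1/2}b_{|i-j|}\mathbf 1_{i+j=s},\qquad A_s=|a_s|H_s,\qquad \alpha_s=\big(\max(s,\sqrt N)/N\big)^{1/2}.
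\]
Then $X=\sum_sa_sH_s$, $\|H_s\|\leq CN^{-1/2}$ and $\|H_s\|_2\leq C\alpha_s$. For $L\leq2N$ define
\[
\cS_L(M)=\sum_{s\leq L}A_sMA_s,\qquad \mathcal P_L(M)_{ij}=\frac{\delta_{ij}}N\sum_{l:\,i+l\leq L}M_{ll}.
\]
Finally put $\cS=\cS_{2N}$ and $\cK(M)=\cS(M)-\av MI-M^T/N$.

\begin{lemma}\label{exp}
We have $\|\cS_L-\mathcal P_L\|_{2\to2}\lesssim N^{-1/2}$ w.o.p. In particular $\|\cK\|_{2\to2}\lesssim N^{-1/2}$ w.o.p.
\end{lemma}

\textit{Proof.} For each $h$ the map $\cS_L$ sends the entries $M_{j,j+h}$ to the entries in the positions $(i,i-h)$ through the kernel
\[
N^{-1}a_{i+j}^2\,b_{|i-j|}b_{|i-j-2h|}\,\mathbf 1_{i+j\leq L}.
\]
For $h\neq0$ this kernel is $N^{-1}\sum_db_{|d|}b_{|d-2h|}\Pi_d$, where $\Pi_d$ is bounded, independent of the $b$'s and supported on $i-j=d$. All but $O(N^{1/5})$ of the coefficients are centred. Each shares inputs with boundedly many others, so they split into boundedly many families of independent variables, and (\ref{hoef}) applies. For $h=0$ we write $a^2b^2-1=(a^2-1)b^2+(b^2-1)$. We apply (\ref{hoef}) to the first term in the $a$'s and to the second in the $b$'s.\done

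The next two lemmas concern spectral parameters far from the real axis. Let $|z|\leq10$ and $\im z\geq N^{-1}$. We write $Y\prec h$ if there is an absolute constant $C$ such that for every $\sigma>0$ we have $|Y|\leq N^\sigma(\im z)^{-C}h$ w.o.p. The matrices $J_d=\sqrt N\,\partial X/\partial b_d$ have bounded norm and depend only on the $a$'s. We call $Z=GJ_{d_1}G\cdots J_{d_k}G$ a \emph{chain} of length $k$. Its entry $Z_{xy}$ is \emph{generic} if $x-y$ is not of the form $\sum_i\epsilon_id_i$ with $\epsilon_i\in\{0,\pm1\}$.

\begin{lemma}\label{entry}
Put $h_k=N^{-3^{-k}/10}$. The generic entries of a chain of length $k\leq2$ are $\prec h_k$, and $G_{xx}-m\prec h_0$.
\end{lemma}

\textit{Proof.} We use induction on $k$. Number the resolvents in $Z$ from $0$ to $k$. Let $Z_l'$ and $Z_l''$ be the subchains ending and beginning with the $l$th one. For arbitrary $x,y$ put
\[
P=zZ_{xy}+(G^{-1}Z)_{xy}+\sum_{l=0}^k\av{Z_l'}(Z_l'')_{xy}.
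\]
The first two terms add up to $(XZ)_{xy}$. We claim that $P\prec h_k$.

Fix $j$ and put $s=x+j$, $e=|x-j|$. Let $\partial_{xj}$ differentiate all resolvents with respect to $X_{xj}=X_{jx}$. Let $Q$ be $P$, or an entry of a subchain with indices in $\{x,y,j,x\pm d_1\}$. For all but boundedly many $j$, and uniformly in bounded values of $a_s$ and $b_e$,
\begin{equation}\label{der}
\partial_{b_e}Q\prec N^{-1/2},\qquad \partial_{a_s}Q\prec h_{k-1},\qquad \sqrt N\,\partial_{a_s}\partial_{b_e}Q-\partial_{xj}Q\prec h_{k-1}.
\end{equation}
Indeed, $\partial_{b_e}$ inserts a factor $N^{-1/2}J_e$, and $\partial_{a_s}$ acting on this factor gives $N^{-1/2}\partial_{xj}Q$. Acting on a resolvent, $\partial_{a_s}$ gains $N^{-1/2}$. Acting on $J_{d_i}$, it cuts the chain at the indices $(x+j\pm d_i)/2$. In a normalized trace this gains $1/N$. Otherwise one of the two pieces does not contain $J_e$ and has length less than $k$. The difference of its indices is an injective function of $j$, so it is generic for all but boundedly many $j$. The induction hypothesis with $a_s,b_e$ frozen gives (\ref{der}).

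Let $\Theta=P^{p-1}\bar P^p$. We have
\[
\E[(XZ)_{xy}\Theta]=N^{-1/2}\sum_j\E[a_sb_eZ_{jy}\Theta].
\]
We discard the $O(N^{1/5})$ indices $j$ which are exceptional in (\ref{der}) or involve a frozen input. For the others we apply (\ref{zb}) in $a_s$ and $b_e$. By (\ref{der}) the main term is $N^{-1}\sum_j\partial_{xj}(Z_{jy}\Theta)$, and we may return from $a_s^*,b_e^*$ to $a_s,b_e$ in $P$ and in the entries. Now
\[
\partial_{xj}Z_{jy}=-\sum_l\big((Z_l')_{jj}(Z_l'')_{xy}+(Z_l')_{jx}(Z_l'')_{jy}\big).
\]
The average of the first term over $j$ cancels the sum in $P$. The second term and $Z_{jy}\partial_{xj}\Theta$ gain $N^{-1/2}$ on average, by the Cauchy--Schwarz inequality. Hence, with $h=N^\sigma(\im z)^{-C}h_{k-1}$,
\[
\E|P|^{2p}\leq h\,\E(|P|+h)^{2p-3}.
\]
As $p$ is arbitrary, $P\prec h_{k-1}^{1/3}=h_k$.

The coefficient of $Z_{xy}$ in $P$ is $z+\av G$, which has modulus at least $\im z$. If $Z_{xy}$ is generic, every other term of $P$ vanishes or contains a generic entry of a shorter chain. This proves the first assertion. For $k=0$ and $x=y$ we get $(z+\av G)G_{xx}+1\prec h_0$. Averaging over $x$ gives $G_{xx}-\av G\prec h_0$ and $(\av G-m)(\av G+m+z)\prec h_0$. The second factor has modulus at least $\im z$.\done

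\begin{lemma}\label{glob}
There is an absolute constant $c_0\in(0,1/20]$ such that for every $\ep>0$ the following holds w.o.p. For all $|z|\leq10$ with $\im z\geq N^{-2c_0}$ and all $s$,
\begin{equation}\label{static}
\max_i|G_{ii}-m|+\|\cK(G)\|\leq N^{-c_0},\qquad |\Tr H_sG|\leq N^\ep\alpha_s(\im z)^{-2}.
\end{equation}
\end{lemma}

\textit{Proof.} By Lemma \ref{entry}, the first bound follows once we show that $Z=\cK(G)$ satisfies $\|Z\|\prec h_2^{1/5}$. Lemma \ref{exp} gives $\|Z\|_2\prec1$. Up to the term $G/N$, the diagonal entries of $Z$ are $N^{-1}\sum_j(a_{i+j}^2b_{|i-j|}^2-1)G_{jj}$. They are $\prec h_0$ by Lemma \ref{entry} and Hoeffding's inequality. The rest of $Z$ is
\[
\sum_{d\neq d'}b_{|d|}b_{|d'|}Z_{d,d'},\qquad (Z_{d,d'})_{ii'}=N^{-1}a_{2i-d}^2\,G_{i-d,i'-d'}\,\mathbf 1_{2i-d=2i'-d'},
\]
where $d,d'$ are integers and terms with an index out of range are zero. The matrix $Z_{d,d'}$ is supported on one diagonal and uses the entries of $G$ with index difference $(d'-d)/2$.

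Call $(d,d')$ exceptional if $d=-d'$, if $b_{|d|}$ or $b_{|d'|}$ is frozen, or if $(d'-d)/2\in\{0,\pm d,\pm d',\pm d\pm d'\}$. The exceptional pairs lie on $O(N^{1/5})$ lines, on each of which $d-d'$ determines the pair. The sum over one line therefore has Hilbert--Schmidt norm at most $CN^{-1}\|G\|_2\prec N^{-1/2}$. So the sum $Z^\circ$ over the remaining pairs satisfies $\|Z-Z^\circ\|\prec h_0$.

Fix a remaining pair, and let $\partial$ be a product of $l\leq2$ distinct derivatives with respect to $b_{|d|}$ and $b_{|d'|}$. Uniformly in these two inputs,
\begin{equation}\label{der2}
\|\partial Z_{d,d'}\|\prec h_2N^{-1-l/2},\qquad \|\partial Z\|\prec N^{-l/2}.
\end{equation}
The first estimate is Lemma \ref{entry}. For the second we use Lemma \ref{exp} and three observations. We have $\|\partial G\|_2\prec N^{1/2-l/2}$. A first derivative of $\cK$ has $\|\cdot\|_{2\to2}$ norm $O(1/N)$. The mixed second derivative of $\cK$ maps $G$ to a sum of boundedly many matrices $Z_{\cdot,\cdot}$, each of norm $\prec1/N$.

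Let $p\geq3$ and $Y=Z^*(ZZ^*)^{p-1}$. We estimate two undifferentiated factors of $\partial Y$ in $\|\cdot\|_2$ and the others in operator norm. This gives $\|\partial Y\|_1\prec N^{-l/2}\|Z\|^{2p-5}$. Now apply (\ref{zb}) twice to each of the $O(N^2)$ terms of $\E\Tr Z^\circ Y$. By (\ref{der2}), with $h=N^\sigma(\im z)^{-C}h_2$,
\[
\E\|Z\|^{2p}\leq\E\Tr ZY\leq h\,\E(\|Z\|+h)^{2p-5}.
\]
Thus $\|Z\|\prec h_2^{1/5}$.

For the second bound write $\sqrt N\Tr H_sG=\sum_db_dF_d$. There are at most $s$ terms, and $F_d$ is a sum of at most two entries of $G$. The frozen terms contribute $O(N^{1/5}/\im z)$. We expand the $2p$th absolute moment of the rest. There are $O(s^{p+l/2})$ tuples in which exactly $l$ indices occur only once. We apply (\ref{zb}) to these $l$ inputs, and each derivative gives a factor $CN^{-1/2}/\im z$. The moment is therefore $O(s^p(\im z)^{-4p})$.\done

\section{Proof of Theorem \ref{iid}}

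We keep the assumptions of Lemmas \ref{exp}--\ref{glob}. Until further notice all $a_s$ are symmetric, so that the frozen ones vanish. Thus $X=\sum_s\xi_sA_s$ with independent uniform signs $\xi_s$.

\subsection{The flow and its observables}

Fix $\kappa>0$, $0<\ep\leq c_0/100$ and an even integer $p\geq1000/\ep$. Let each $\xi_s$ change sign at the times of an independent Poisson process of rate $1/4$, during the time interval $[0,T]$ with $T=N^{-\ep}$. The law of $X$ is stationary. There are at most $N$ flips w.o.p., and the matrix after any given number of flips has the original law. Hence (\ref{static}) holds w.o.p.\ at all times.

Fix $|E|\leq2-\kappa$ and $N^{-1+30\ep}\leq\eta_*\leq N^{-1/2}$. For the integers $j\geq0$ with $2^j\eta_*\leq1$ put
\[
w_j=E+\ii2^j\eta_*,\qquad \mu_j=m(w_j)+w_j/2,\qquad z_j=w_j+(T-t)\mu_j .
\]
We also put
\[
\eta=\eta_*+T-t,\qquad r=N\eta,\qquad R=I+\sum_j\im G(z_j).
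\]
Since $c\leq\im\mu_j\leq|\mu_j|\leq C$, the number $\im z_j$ is comparable to $2^j\eta_*+\eta$, and $|\re z_j-E|\leq C\eta$. By \emph{the discs} we mean those of radius $c_1\eta$ about the points $z_j$ and $\bar z_j$, where $c_1>0$ is so small that $\im z_j\geq4c_1\eta$. As functions of $X$ we have $R\geq c(|X-E|+\eta)^{-1}$. So for $z$ in the discs
\begin{equation}\label{U}
G(z)=R^{1/2}UR^{1/2},\qquad U=U(z)=G(z)R^{-1},\qquad \|U\|\leq C.
\end{equation}
From now on $G,G'$ denote resolvents at points of the discs. On the disc about $z_j$ put $u=\av{G(z)}+z/2-\mu_j$, and define $u$ on the conjugate discs by conjugation. Put also $\ell(M)=(\Tr A_sM)_s$.

We call the indices of a tensor its \emph{legs}. A tilde means that $R^{1/2}$ has been applied to every leg. For a matrix this is $\tilde B=R^{1/2}BR^{1/2}$. To \emph{contract} two legs $j,l$ with a matrix $M$ means to multiply by $M_{jl}$ and sum over $j,l$. A \emph{flattening} is the matrix obtained by dividing the legs into row and column indices, as in $K_{ik|jl}$. The Euclidean norm $\|\cdot\|_2$ of a tensor bounds $\|\cdot\|_p$ for all its flattenings. Let
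\[
K_{ijkl}=\sum_s(A_s)_{ij}(A_s)_{kl}-\cW_{ijkl}.
\]
Contracting one of $i,j$ and one of $k,l$ with a symmetric matrix $M$ gives $\cK(M)$. Contracting $i,j$ or $k,l$ gives $\sum_s\ell_s(M)A_s-2M/N$.

We use the parameters
\[
\omega=N^{\ep/10},\quad \rho=N^{\ep/p},\quad \chi=\frac{r^{1/2-1/p}}\rho,\quad \Lambda=N^{-1/2+4\ep}+\frac{N^{12\ep}}r,\quad \Upsilon=N^\ep\sqrt{r\Lambda}.
\]
Since $r\geq N^{30\ep}$, we have $\omega\Lambda\leq N^{-17\ep}$ and $N^{7\ep}\leq\Upsilon\leq\sqrt r/\rho$. We follow three kinds of groups of observables $\nu$, each observable with a weight $\psi$. The \emph{group of $K$} is
\[
\begin{array}{ll@{\qquad\quad}ll}
\nu_1=\|\tilde K_{ik|jl}\|_p, & \psi_1=\Lambda/\eta, & \nu_5=\|\widetilde{\cK(G)}\|_2, & \psi_5=\sqrt r\,\psi_1/\rho,\\[3pt]
\nu_2=\|\tilde K_{i|jkl}\|_p, & \psi_2=\chi\psi_1, & \nu_6=|\Tr G'\cK(G)|, & \psi_6=r\psi_1/\rho^2,\\[3pt]
\nu_3=\|\tilde K\|_2, & \psi_3=\chi^2\psi_1, & \nu_7=\|\ell(G)\|_2, & \psi_7=N^{1/2+5\ep},\\[3pt]
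\nu_4=\|\tilde K_{ij|kl}\|_p, & \psi_4=N^{12\ep}/\eta, & \nu_8=|u|, & \psi_8=N^{-\ep/2}.
\end{array}
\]
The \emph{group of a real symmetric matrix $B$} has parameters $\Theta_0,\Theta_1,\Theta_2\in[N^{-1},N]$ with $\Theta_1\geq N^{8\ep}\Theta_0$. It consists of
\[
\begin{array}{lll}
\nu_9=|\Tr BG|,\qquad & \nu_{10}=\|\tilde B\|_2, & \nu_{11}=\|\tilde B\|_p,\\[3pt]
\psi_9=\Theta_1, & \psi_{10}=\Theta_0+\rho\Theta_1/\sqrt r,\qquad & \psi_{11}=\Theta_2+\psi_{10}/\chi .
\end{array}
\]
For the \emph{group of a real tensor $\cT$ with four legs} we contract $i\in\{0,1,2\}$ disjoint pairs of legs with resolvents, in all possible ways, and apply $R^{1/2}$ to the other legs. The Euclidean norms $\nu^{(i)}$ of the results have the weights $\psi^{(i)}=N^{1-c_0/2}\Upsilon^{i-2}$.

All weights are nondecreasing in time. To each group we attach
\[
\Phi=1+\sum(\nu/\psi)^p .
\]
Here an observable containing resolvents is summed over the discs and averaged over their boundary circles, separately in each spectral parameter. Put $h=\Phi^{1/p}$. By Lemma \ref{disc} we have $\nu\lesssim h\psi$ throughout the discs.

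\begin{proposition}\label{flow}
Consider the group of $K$, the groups of the matrices $H_s$ with parameters $(N^{2\ep}\alpha_s,N^{10\ep}\alpha_s,N^{2\ep-1/2})$, and the groups of the coordinate projections $e_ie_i^T$ with parameters $(N^{2\ep},N^{10\ep},N^{2\ep})$. At time $t_1=T-N^{-c_0}$ we may add up to $N$ further groups. Their tensors must be polynomially bounded and determined by the history up to $t_1$, and at that time their observables must not exceed their weights. Then with probability at least $1-N^2\omega^{-p}$ every group satisfies $\Phi\leq\omega^p$ from its starting time up to $T$.
\end{proposition}

\subsection{Proof of Proposition \ref{flow}}

We work on the event of Lemma \ref{exp}, which is not affected by flips. We stop when (\ref{static}) fails or some $\Phi$ exceeds $\omega^p$. Let $\cL$ be the generator of the process, including the derivative in $t$. We show that before the stopping time every group satisfies
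\begin{equation}\label{goal}
\cL\Phi\lesssim\frac{\Phi}{\rho\eta}.
\end{equation}
The growth of the weights contributes a nonpositive term. So does the shrinking of the circles, because $\nu^p$ is subharmonic in each spectral parameter. We may therefore keep the differences $z-z_j$ fixed, and it suffices to prove $\cL\nu^p\lesssim(h\psi)^p/(\rho\eta)$ for every observable.

\medskip
\textit{Step 1: bounds before the stopping time.} The bound on $\nu_8$ gives $\av R\lesssim1$, and $\|R\|\lesssim1/\eta$ always holds. Together with the groups of the $H_s$ this gives, for $1\leq q\leq\infty$,
\begin{equation}\label{b1}
\|R\|_q\lesssim r^{1/q}/\eta,\qquad \|\tilde A_s\|_2\leq N^{3\ep},\qquad \|\tilde A_s\|\leq\beta:=N^{3\ep}r^{-1/2}.
\end{equation}
Next, $\eta\nu_5\lesssim\omega\sqrt r\Lambda\leq\omega(\sqrt\eta N^{4\ep}+N^{-3\ep})$. Using (\ref{static}) for the operator norm when $\eta\geq N^{-c_0}$, we obtain
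\begin{equation}\label{b2}
\eta\|\widetilde{\cK(G)}\|\leq N^{-\ep},\qquad \eta\|\widetilde{\cK(G)}\|_2\lesssim\omega N^{4\ep}.
\end{equation}
We have $\sum_s\tilde A_s^2=R^{1/2}\cS(R)R^{1/2}$, $\|\cS(I)\|\leq C$ and $\cS(G)=\av G+G/N+\cK(G)$. So (\ref{b2}) bounds the operator norm of this sum, and $\nu_6\lesssim\omega N\Lambda$ bounds its trace. Hence
\begin{equation}\label{b3}
\Big\|\sum_s\tilde A_s^2\Big\|_q\lesssim r^{1/q}/\eta .
\end{equation}
Write $\vc M$ for the matrix $M$ regarded as a vector. The bound on $\nu_1$ gives
\begin{equation}\label{b4}
\sum_s\tilde A_s\otimes\tilde A_s=N^{-1}(\vc R)(\vc R)^T+Y,\qquad \|Y\|\leq\nu_1+\|R\|^2/N\lesssim\omega\Lambda/\eta .
\end{equation}
By (\ref{b3}) and the bounds on $\nu_3$ and $\nu_4$, the matrix $\mathsf C=\sum_s(\vc\tilde A_s)(\vc\tilde A_s)^T$ satisfies
\begin{equation}\label{b5}
\|\mathsf C\|_1\lesssim N,\qquad \|\mathsf C\|_2\lesssim\omega N\Lambda,\qquad \|\mathsf C\|\lesssim\omega N^{12\ep}/\eta .
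\end{equation}

\medskip
\textit{Step 2: one resolvent.} A flip of $\xi_s$ changes $G$ by $R^{1/2}\Delta_sR^{1/2}$, where
\begin{equation}\label{jump}
\Delta_s=\sum_{k\geq1}(2\xi_s)^k\,U(\tilde A_sU)^k .
\end{equation}
The series converges by (\ref{b1}), and $\|\Delta_s\|_2\lesssim N^{3\ep}$. The squared Hilbert--Schmidt norms of the parts with $k\geq2$ add up to $\lesssim\beta^2N=N^{6\ep}/\eta$. Therefore $\hat{\mathsf C}=\sum_s(\vc\Delta_s)(\vc\Delta_s)^*$ also satisfies (\ref{b5}).

In $\cL G$ the terms with $k=1$ give $GXG/2=(G+zG^2)/2$, those with $k=2$ give $G\cS(G)G$, and the motion of $z$ gives $-\mu_jG^2$. Thus
\begin{equation}\label{drift}
\cL G=uG^2+\tfrac12G+R^{1/2}DR^{1/2},\qquad \eta\|D\|\lesssim N^{-\ep},\qquad \eta\|D\|_2\leq N^{5\ep}.
\end{equation}
Here $D$ consists of $U(RG/N+\widetilde{\cK(G)})U$ and of the terms with $k\geq3$. The latter have $\|\cdot\|_q$ norm $\lesssim\beta r^{1/q}/\eta$ by (\ref{b3}), and the former is bounded by (\ref{b1}) and (\ref{b2}).

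\medskip
\textit{Step 3: variation of $R$.} In this step the contracted resolvents are kept fixed. Every observable has the form $\nu=\|Z\|_p$, where $Z$ is a flattening of a weighted tensor. For Euclidean norms $Z$ has a single row. The number $\nu^p=\Tr ZZ^*\cdots ZZ^*$ is a polynomial in $R$: at each of the $p$ junctions between consecutive factors there is one $R$ on each leg. Changing such an $R$ by $R^{1/2}\Gamma R^{1/2}$ inserts $\Gamma$ on that leg. There are four kinds of terms.

\smallskip
(a) \emph{One $R$ is varied.} By (\ref{drift}), $|u|\leq N^{-\ep/3}$ and $\eta\leq2N^{-\ep}$, these terms are $\lesssim N^{-\ep/3}\nu^p/\eta$.

\smallskip
(b) \emph{Several $R$'s are varied, and (\ref{jump}) produces $k\geq3$ factors $\tilde A_s$ in total.} Let each of $A_s^1,\ldots,A_s^k$ be $\pm\tilde A_s$ acting on some leg. For $\sum_i1/q_i=1$ we have
\[
\Big|\sum_s\Tr A_s^1M_1\cdots A_s^kM_k\Big|\leq\beta^{k-2}\Big\|\sum_s\tilde A_s^2\Big\|\prod_i\|M_i\|_{q_i}.
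\]
If one $q_i$ equals $1$, it suffices to take $M_i$ of rank one, and then this is the Cauchy--Schwarz inequality. The general case follows by multilinear complex interpolation; compare \cite{BvH}. There are at most $(C\log N)^k$ terms with $k$ factors, so the total is $\lesssim\beta\nu^p/\eta$.

\smallskip
(c) \emph{Two factors $\tilde A_s$ stand at different junctions.} The signs $\xi_s$ cancel. The term is $\Tr\Xi(M_1)M_2$, where $\Xi(M)=\sum_s\tilde A_sM\tilde A_s$ acts on one row leg and one column leg. Apart from bounded factors $U$, the matrices $M_1$ and $M_2$ are products of $k$ and $p-k$ factors $Z,Z^*$, and we may assume $1\leq k\leq p/2$. According to (\ref{b4}) we split $\Xi=\Xi_0+\Xi_1$, with
\[
\Xi_0(M)=N^{-1}R\otimes\tr(MR).
\]
Here $\tr$ is the partial trace joining the two legs, and the inner $R$ acts on the column leg.

With respect to $\|\cdot\|_2$ the map $\Xi_1$ has norm at most $\|Y\|$. With respect to the operator norm, both $\Xi$ and $\Xi_0$ have norm $\lesssim1/\eta$. The Riesz--Thorin theorem gives
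\[
\|\Xi_1(M_1)\|_{p/k}\lesssim\eta^{-1}(\omega\Lambda)^{2k/p}\nu^k\leq\frac{\nu^k}{\rho\eta}.
\]

For $\Xi_0$ write $M_1=UZM'$, possibly with $Z^*$ in place of $Z$. Then $\tr(M_1R)=\sum_aZ_aV_a$, where $Z_a$ is $UZ$ with its row leg set equal to $a$, and $V_a$ is $M'R$ with its column leg set equal to $a$. The block row $(Z_a)_a$ has $\|\cdot\|_p$ norm at most $C\nu'$, where $\nu'$ is the norm of the flattening with that leg moved to the other side. By duality $\|\tr(BM)\|_q\leq\|B\|_{q'}\|M\|_q$ for a matrix $B$ on the traced leg. We apply this to $\sum_aV_a^*V_a=\tr(R^2M'^*M')$ with $q=p/(2k-2)$. By (\ref{b1}), the block column $(V_a)_a$ has $\|\cdot\|_{p/(k-1)}$ norm $\lesssim\eta^{-1}r^{1/2-(k-1)/p}\nu^{k-1}$. H\"older's inequality now gives
\[
\|\Xi_0(M_1)\|_{p/k}\lesssim\frac1N\,\frac{r^{k/p}}\eta\,\frac{r^{1/2-(k-1)/p}}\eta\,\nu'\nu^{k-1}=\frac{\nu'\nu^{k-1}}{\chi\rho\eta}.
\]
So we need $\nu'\lesssim\chi h\psi$. For $\nu_1$ and $\nu_4$ we have $\nu'=\nu_2$, by the symmetries of $K$. For $\nu_2$ we have $\nu'\leq\nu_3$, and for $\nu_{11}$ we have $\nu'=\nu_{10}$. For the Euclidean norms $\nu'\leq\nu$. In each case the choice of the weights gives the required bound.

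\smallskip
(d) \emph{Two factors $\tilde A_s$ stand on different legs at the same junction.} The part $Y$ of (\ref{b4}) contributes $\lesssim\omega\Lambda\nu^p/\eta$. The rank one part contributes at most $N^{-1}(\nu'')^2\nu^{p-2}$. Here $\nu''$ is the largest $\|\cdot\|_p$ norm obtained when the two legs, instead of being weighted, are contracted with a product $GG'$ of resolvents at centres of discs. So we need
\begin{equation}\label{need}
\eta\,\nu''\lesssim\sqrt r\,h\psi/\rho .
\end{equation}
The product $GG'$ is a divided difference of the resolvent. Hence $\eta\nu''$ is bounded by the corresponding contractions with a single resolvent. For centres closer than $c_1\eta$ this uses the derivative bound of Lemma \ref{disc}. The relations
\[
\psi_5=\frac{\sqrt r\,\psi_1}\rho,\quad \psi_1\leq\psi_2\leq\psi_3,\quad \psi_6=\frac{\sqrt r\,\psi_5}\rho,\quad \psi_9\leq\frac{\sqrt r\,\psi_{10}}\rho,\quad \Upsilon\leq\frac{\sqrt r}\rho
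\]
now give (\ref{need}), except for the contraction of the legs $i,j$ or $k,l$ of $K$. This contraction occurs for $\nu_2,\nu_3,\nu_4$ and yields the matrix
\[
Q=\sum_s\ell_s(GG')\tilde A_s-2RGG'/N,\qquad \|\ell(GG')\|_2\lesssim\omega N^{1/2+5\ep}/\eta .
\]
By (\ref{b5}) we have $\eta\|Q\|_2\lesssim\omega^2N^{11\ep}\sqrt r/\eta$. This proves (\ref{need}) for $\nu_4$, and also for $\nu_3$ because $\psi_3\geq N^{-2/p}\rho^{-2}\psi_4$. For unit vectors $v,v'$ we have $\sum_s|v^*\tilde A_sv'|^2\leq\|Y\|+\|R\|^2/N$ by (\ref{b4}). Therefore
\[
\eta\|Q\|_p\lesssim N^{1/p}\omega^2N^{5\ep}\sqrt{r\Lambda}/\eta\leq N^{1/p-\ep}\omega^2\,r\Lambda/\eta .
\]
This proves (\ref{need}) for $\nu_2$.

\medskip
\textit{Step 4: variation of the contracted resolvents.} The observables concerned are Euclidean norms $\nu=\|y\|_2$. With $R$ kept fixed, let $\delta_sy$ be the jump of $y$ at a flip of $\xi_s$, let $\mathsf d$ be the norm of the drift of $y$, and put $\mathsf v=\sum_s\|\delta_sy\|_2^2$. We check below that $\|\delta_sy\|_2\lesssim h\psi$.

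Expand the value of $\nu^p$ after the flip to first order in $\delta_sy$. The term of order zero was treated in Step 3. In the linear term we replace the new $R$ by the old one. The error is $\lesssim\nu^{p-2}\|\delta_sy\|_2\sum\|\tilde A_sUy\|_2$, where the sum runs over the weighted legs of $y$ and the centres of the discs. By (\ref{b3}) and the Cauchy--Schwarz inequality, the terms of $\cL\nu^p$ not covered by Step 3 are
\begin{equation}\label{rest}
\lesssim(h\psi)^{p-1}\big(\mathsf d+\sqrt{\mathsf v/\eta}\big)+(h\psi)^{p-2}\mathsf v .
\end{equation}
The square root is absent if $y$ has no weighted legs.

As a function of one resolvent, $y=\mathsf M\vc U$ with a matrix $\mathsf M$; for $\nu_8$ there is the additional term $z/2-\mu_j$. For $\nu_5,\nu_6,\nu_7,\nu_8,\nu_9,\nu^{(i)}$ the norm $\|\mathsf M\|$ is at most $\nu_1$, $\nu_5$, $\|\mathsf C\|^{1/2}$, $\|R\|_2/N$, $\nu_{10}$, $\nu^{(i-1)}$, respectively. In every case
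\[
\|\mathsf M\|\lesssim N^{-7\ep}h\psi .
\]
So the jumps $\mathsf M\vc\Delta_s$ are $\lesssim N^{-4\ep}h\psi$. Their contribution to $\mathsf v$ is $\Tr\mathsf M\hat{\mathsf C}\mathsf M^*$, and we claim that
\begin{equation}\label{qv}
\eta\Tr\mathsf M\hat{\mathsf C}\mathsf M^*\lesssim(h\psi/\rho)^2 .
\end{equation}
For $\nu_6,\nu_8,\nu_9,\nu^{(i)}$ the above bounds hold even for $\|\mathsf M\|_2$, so the left side is $\lesssim\omega N^{-2\ep}(h\psi)^2$ by (\ref{b5}). For $\nu_7$ it is at most
\[
\eta\|\mathsf C\|_2\|\hat{\mathsf C}\|_2\lesssim\omega^2Nr\Lambda^2\lesssim\omega^2N^{-2\ep}\psi_7^2 .
\]
For $\nu_5$ we interpolate between the first and last bound in (\ref{b5}). This gives
\begin{equation}\label{intp}
\|\hat{\mathsf C}\|_{(p/k)'}\lesssim N(\omega N^{12\ep}/r)^{k/p}\leq N\rho^{-17k}\qquad(k=1,2).
\end{equation}
The left side of (\ref{qv}) is then at most $\eta\nu_1^2\|\hat{\mathsf C}\|_{(p/2)'}\lesssim\rho^{-32}(h\psi_5)^2$. This proves (\ref{qv}).

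By (\ref{drift}) the drift coming from one resolvent is $u\,\partial_zy+y/2+\mathsf M\vc D$, with an additional term $O(1)$ for $\nu_8$. By Lemma \ref{disc} and $\eta\leq2N^{-\ep}$ its norm is $\lesssim N^{-\ep/3}h\psi/\eta$.

The scalars $\nu_6$ and $\nu^{(2)}$ contain two resolvents. Their jumps have a further term $(\vc\Delta_s)^TZ\vc\Delta_s'$, where $Z$ is a flattening of $\tilde K$ or $\tilde\cT$. Each such term is $\lesssim N^{6\ep}\|Z\|\lesssim h\psi$. By H\"older's inequality
\[
\sum_s\big|(\vc\Delta_s)^TZ\vc\Delta_s'\big|\leq\|Z\|_q\,\|\hat{\mathsf C}\|_{q'}^{1/2}\|\hat{\mathsf C}'\|_{q'}^{1/2}.
\]
For $\nu_6$ we take $q=p$ and use (\ref{intp}), which gives $\lesssim\rho^{-15}h\psi_6/\eta$. For $\nu^{(2)}$ we take $q=2$ and get $\lesssim\omega N\Lambda\nu^{(0)}\leq\omega N^{-2\ep}h\psi^{(2)}/\eta$. So these terms add $\lesssim h\psi/(\rho\eta)$ to $\mathsf d$ and $\lesssim(h\psi)^2/(\rho\eta)$ to $\mathsf v$. Altogether (\ref{rest}) is $\lesssim(h\psi)^p/(\rho\eta)$, and (\ref{goal}) is proved.

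\medskip
\textit{Step 5: initial values.} At $t=0$ we have $\|R\|\lesssim N^\ep$, so Lemma \ref{exp} gives $\|\tilde K_{ik|jl}\|\lesssim N^{-1/2+2\ep}$. The observables $\nu_1,\nu_2,\nu_3,\nu_5,\nu_6$ exceed this norm by factors of at most $N^{2/p}$, $N^{1/2+1/p}$, $N$, $C\sqrt N$, $CN$. The $A_s$ are orthogonal and $\|A_s\|_2\leq C$. Hence $\nu_4\lesssim N^{2\ep+2/p}$ and $\nu_7\lesssim N^{1/2+\ep}$. By (\ref{static}) we have $\nu_8\leq CN^{-\ep}$ and $|\Tr H_sG|\leq CN^{3\ep}\alpha_s$. Finally $\|\tilde B\|_q\leq\|R\|\|B\|_q$. So all observables start below their weights, and each $\Phi$ starts at a value $\lesssim1$.

By (\ref{goal}) the stopped process $\Phi\exp(-\int\rho^{-1/2}\eta^{-1}dt)$ is a supermartingale, and the integral is $o(1)$. Thus a given group causes the stop with probability $\lesssim\omega^{-p}$. There are $O(N)$ groups, and the proposition follows.\done

Since $p$ is arbitrary, the consequences of Proposition \ref{flow} used below hold w.o.p. At time $T$ we have $z_j=w_j$ and $r=N\eta_*$. By stationarity the original matrix $X$ satisfies w.o.p.
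\begin{equation}\label{out}
|\av{G(w_0)}-m(w_0)|\leq N^{-\ep/3},\quad \av R\lesssim1,\quad R_{ii}\leq N^{3\ep},\quad \|\tilde H_s\|_2\leq N^{3\ep}\alpha_s .
\end{equation}

\subsection{Comparison with the GOE}

Fix $\varphi_1,\ldots,\varphi_k\in C_c^\infty(\mathbb R)$ and put
\[
F(M)=\prod_{i=1}^k\Tr\varphi_i\big(N(M-E)\big).
\]
The correlation functions of $\mathrm{Sine}_1$ determine its law. For Theorem \ref{main}(i) it therefore suffices to show that $\E F(X)-\E F(W)\to0$ for every such $F$. The function $F$ and its derivatives are polynomially bounded, so we may ignore the complement of any event of overwhelming probability.

\begin{lemma}\label{pert}
Let $t=T$ and $\av R\lesssim1$. Let $V$ be real symmetric with $\|\tilde V\|\leq N^{-\ep}$, and let $G_V$ be the resolvent of $X+V$. Then
\begin{equation}\label{p1}
|\av{G_V(w_0)}-\av{G(w_0)}|\lesssim\|\tilde V\|,\qquad \im G_V(w_0)\leq2R .
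\end{equation}
For a real symmetric matrix $H$, a fixed $l\geq1$, and a linear combination $\cT$ of tensors $B\otimes B$ with real symmetric $B$, we have
\begin{align}
|\partial_H^lF(X+V)|&\lesssim r^{k+l}\|\tilde H\|_2^l,\label{p2}\\
|\langle\cT,\nabla^2F(X+V)\rangle|&\lesssim r^{k+3}(1+\|\tilde V\|_2)\max(\nu^{(0)},\nu^{(1)}).\label{p3}
\end{align}
The observables in (\ref{p3}) are those of $\cT$ at $w_0$.
\end{lemma}

\textit{Proof.} We have $G_V(w_j)=R^{1/2}(I+U\tilde V)^{-1}UR^{1/2}$. This gives the first bound in (\ref{p1}). It also shows that $R_V=I+\sum_j\im G_V(w_j)$ is at most $2R$, which gives the second.

Let $z=E+\zeta/N$ with $|\zeta|\leq C$ and $y=|\im\zeta|>0$. Then $|G_V(z)|\leq C(r/y)R_V$, so $G_V(z)=R^{1/2}U_zR^{1/2}$ with $\|U_z\|\leq Cr/y$. Since $\|R\|_2\leq\|R\|_1\lesssim N$, for $l\geq0$
\[
|\partial_H^l\av{G_V(z)}|=l!\,N^{-1}|\Tr RU_z(\tilde HU_z)^l|\lesssim(r/y)^{l+1}\|\tilde H\|_2^l .
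\]
By the Helffer--Sj\"ostrand formula, $\Tr\varphi_i(N(X+V-E))$ is the integral of $\av{G_V(z)}$ against a compactly supported function of $\zeta$ which vanishes to any prescribed order on the real axis. This proves (\ref{p2}).

In (\ref{p3}) the two derivatives act either on different factors or on the same factor. In the first case both pairs of legs of $\tilde\cT$ are contracted with matrices $U_zRU_z/N$. These have Hilbert--Schmidt norm $\lesssim(r/y)^2$, so the term is controlled by $\nu^{(0)}$. In the second case one pair is contracted with such a matrix and the other with $U_z$. By the resolvent identity
\[
U_z-U(w_0)=U_z\big((z-w_0)R-\tilde V\big)U(w_0).
\]
This difference has Hilbert--Schmidt norm $\lesssim(r/y)(\sqrt r+\|\tilde V\|_2)$, so its contribution is again controlled by $\nu^{(0)}$. The contraction with $U(w_0)$ has norm $\nu^{(1)}$.\done

\textit{Frozen inputs and the local law.} Nonzero frozen values of $a_s$, $s\leq N^{1/5}$, add to $X$ a matrix $V$ with $O(N^{2/5})$ entries of size $O(N^{-1/2})$. By (\ref{out}) we have $\|\tilde V\|_2\leq CN^{-1/10+3\ep}$. Now (\ref{out}) and (\ref{p1}) with $\ep=\min(\delta/30,c_0/100)$ prove (\ref{loc}). Moreover, (\ref{p2}) with $r=N^{30\ep}$ and $\ep$ small in terms of $k$ shows that $V$ changes $\E F$ by $o(1)$. So we may continue to assume that the frozen $a_s$ vanish.

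From now on let
\[
\delta=\frac{c_0}{10(k+5)},\qquad \ep=\frac\delta{1000k},\qquad L=\lfloor N^{1-\delta}\rfloor,\qquad \theta=N^{-1+5\delta/2}.
\]
Put $\gamma=N^{-2}\#\{(i,j):i+j\leq L\}$ and $\tau=\gamma\theta$. Then $\tau$ is of order $N^{-1+\delta/2}$.

\medskip
\textit{A Gaussian component in the corner.} For $s\leq L$ put
\[
a_s'=a_s/\sqrt{1+\theta},\qquad a_s''=a_s'+\sqrt\theta\,|a_s'|g_s ,
\]
with independent standard Gaussians $g_s$. The first three moments of $a_s$ and $a_s''$ agree, and each higher moment differs by $O(\theta)$. We replace the $a_s$ with $s\leq L$ by $a_s''$, one at a time. Truncating $g_s$ at $\pm\theta^{-1/2}$ has no effect w.o.p., and after truncation all intermediate matrices have bounded symmetric inputs. So they satisfy (\ref{out}) with $r=N^{30\ep}$.

Since $\alpha_s\leq N^{-\delta/2}$, the bound (\ref{p2}) shows that the $l$th derivative of $F$ in the input being replaced is w.o.p.
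\[
\lesssim N^{30k\ep}\big(N^{33\ep-\delta/2}\big)^l,
\]
uniformly for bounded values of this input. We expand about the value $0$ up to a fixed order larger than $12/\delta$, so that the remainder is $O(N^{-2})$. The terms with $l\leq3$ cancel. The total change of $\E F$ is
\[
\lesssim L\theta N^{30k\ep+132\ep-2\delta}+N^{-1}\leq N^{-\delta/4}.
\]

It remains to treat $X+\sqrt\theta\sum_{s\leq L}g_sA_s$, where from now on $X$ and the $A_s$ are formed with $a_s'$ in place of $a_s$ for $s\leq L$. We realize this $X$ as the endpoint of the flow, with the $g_s$ independent of the flow.

\medskip
\textit{Separating the trace directions.} Take $\eta_*=N^{-1+3\delta}$. At time $t_1$ consider the real and imaginary parts of the vectors $(\Tr A_sG(z_j)^l)_{s\leq L}$ with $1\leq l\leq\log^2N$. Let $(v_i)$ be an orthonormal basis of their span, and put $B_i=\sum_{s\leq L}v_i(s)A_s$. The number of these matrices is $\lesssim1$. Define
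\[
\cT=\sum_{s\leq L}A_s\otimes A_s-\sum_iB_i\otimes B_i-\gamma\cW .
\]
We check that w.o.p.\ the group of $\cT$ may be added in Proposition \ref{flow}. At time $t_1$ the number $\eta$ is of order $N^{-c_0}$, and
\[
\psi^{(0)}\geq cN^{1/2+c_0/2-6\ep},\qquad \psi^{(1)}\geq cN^{3/4-3\ep},\qquad \psi^{(2)}=N^{1-c_0/2}.
\]
The tensor $\cT+\gamma\cW$ is a covariance dominated by $\sum_sA_s\otimes A_s$. So (\ref{b5}) gives $\nu^{(0)}\leq N^{1/2+5\ep}$. By Taylor expansion about the centres, the vector $(\Tr A_sG)_{s\leq L}$ lies within $N^{-10}$ of the complex span of the $v_i$ throughout the discs. Hence the contractions of the legs $i,j$ or $k,l$ reduce to those of $\gamma\cW$, up to a negligible error, and are $\lesssim1/\eta$. The other single contractions are $\lesssim\sqrt r/\eta\lesssim N^{1/2+c_0/2}$ by (\ref{b1}) and (\ref{b3}). The other double contractions equal
\[
\Tr G'\cS_L(G)-\gamma N\av G\av{G'}
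\]
up to an error $\lesssim\|\mathsf C\|+1/\eta$. By Lemma \ref{exp} we may replace $\cS_L$ by $\mathcal P_L$ with an error $\lesssim N^{1/2+2c_0}$. Then (\ref{static}) shows that this difference is $O(N^{1-c_0})$. So all observables are below their weights. At time $T$ we obtain w.o.p.
\begin{equation}\label{Tsmall}
\max(\nu^{(0)},\nu^{(1)})\leq N^{1-c_0/2}.
\end{equation}

Given the flow, $\sqrt\theta\sum_{s\leq L}g_sA_s=V_1+V_2$ with independent Gaussian matrices $V_1,V_2$. Here $V_1=\sqrt\theta\sum_ig_i'B_i$ with standard Gaussians $g_i'$, and $V_2$ has covariance $\theta\cT+\tau\cW$. For $0\leq v\leq1$ let
\[
V=V_1+\sqrt v\,V_2+\sqrt{(1-v)\tau}\,W .
\]
Gaussian integration by parts gives
\[
\frac{d}{dv}\E F(X+V)=\frac\theta2\,\E\langle\cT,\nabla^2F(X+V)\rangle .
\]
By (\ref{hoef}), (\ref{b1}) and (\ref{b3}) we have w.o.p.\ $\|\tilde V\|\lesssim\sqrt{\theta/\eta_*}=N^{-\delta/4}$. By Gaussian concentration also $\|\tilde V\|_2\lesssim\sqrt{\theta N}\leq r$, where $r=N^{3\delta}$. By (\ref{p3}) and (\ref{Tsmall}) the derivative is $\lesssim r^{k+5}N^{-c_0/2}=N^{-c_0/5}$. Thus
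\begin{equation}\label{cmp}
\E F(X+V_1+V_2)=\E F(X+V_1+\sqrt\tau W)+o(1).
\end{equation}

\medskip
\textit{Regularity of $X+V_1$.} We keep the flow and the matrices $B_i$. We apply Proposition \ref{flow} again, now with any energy in a fixed neighbourhood of $E$ and any $\eta_*\in[N^{-1+\delta/3},N^{-1/2}]$. At time $t_1$ we have $\|\tilde B_i\|_2\leq\|\mathsf C\|^{1/2}\leq N^{c_0}$. The groups of the $H_s$ give
\[
|\Tr B_iG|\leq\Big(\sum_{s\leq L}|\Tr A_sG|^2\Big)^{1/2}\leq N^{1/2-\delta+11\ep}.
\]
So we may add the groups of the $B_i$ with $\Theta_0=\Theta_2=N^{c_0}$ and $\Theta_1=N^{1/2-\delta+11\ep}$. At time $T$ the bound on $\nu_{11}$ gives $\|\tilde B_i\|\leq N^\ep(N^{c_0}+\Theta_1/r)$. Hence w.o.p.
\[
\|\tilde V_1\|\lesssim N^{-1/4}+N^{\delta/4+12\ep}/r\leq N^{-2\ep}.
\]
By (\ref{out}) and (\ref{p1}), the Stieltjes transform $m_1$ of $X+V_1$ satisfies w.o.p.\ $m_1=m+o(1)$, uniformly for $\re z$ in a neighbourhood of $E$ and $g:=N^{-1+\delta/3}\leq\im z\leq N^{-1/2}$.

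Above height $g$ the function $\im m_1$ is the Poisson integral of its values at height $g$, and these have total integral $\pi$. Therefore $c\leq\im m_1\leq C$ in the region required by Theorem \ref{lsy}. For $z=E+\ii y$ with $0<y\leq\tau$, the map $w\mapsto m_1(z+\tau w)$ sends any small fixed disc about $m(E)$ into itself. Its fixed point is $m_\tau(z)$, so $m_\tau(E+\ii0)=m(E)+o(1)$. Theorem \ref{lsy} now shows that the right side of (\ref{cmp}) is $\E F(W)+o(1)$. This completes the proof of Theorem \ref{iid}.\done

\section{Examples}\label{S4}

We treat the two classes of admissible pairs and thereby prove Theorem \ref{main}. First note that (\ref{loc}), with $\kappa/2$ and $\delta/2$ and at the height $\eta=N^{-1+\delta/2}$, implies (ii) and (iii); we may assume $\delta<1$. For (ii) we integrate $\im\av G$ over $I$. The same estimate shows that a bulk interval of length $\eta$ contains $O(N\eta)$ eigenvalues, so the smoothing error is $O(N\eta\log N)$. For (iii) we use $|v_i|^2\leq\eta\im G_{ii}(\lambda+\ii\eta)$.

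Both (i) and (\ref{loc}) are stable under perturbations of norm $N^{-3}$. By the Borel--Cantelli lemma it therefore suffices to couple $X_N$ with a mixture $X$ of matrices covered by Theorem \ref{iid} in such a way that
\begin{equation}\label{couple}
\sum_N\mathbb P\big(\|X_N-X\|>N^{-3}\big)<\infty .
\end{equation}
As $x_1$ and $x_2$ are independent, the two pairs can be treated separately.

\subsection{Superlacunary sequences}

Assume (A) and put $n_0=\lfloor N^{1/5}\rfloor$. Then $M_n/M_{n-1}\geq N^{10}/2$ for $n>n_0$. Let $2^{k_n}$ be the least power of two with $2^{k_n}\geq N^5M_n$, and let $x^{(n)}$ be $x$ truncated after $k_n$ binary digits. Then $|M_nx^{(n)}-M_nx|\leq N^{-5}$.

Let $n>n_0$. Given $x^{(n-1)}$, the number $M_nx$ is uniform on an interval of length at least $N^5/4$. So the conditional distribution function of the fractional part of $M_nx^{(n)}$ is within $CN^{-5}$ of the uniform one. We apply this distribution function to the fractional part, with independent randomization at the atoms. The result is a uniform variable $U_n$, independent of $x^{(n-1)}$ and of the earlier $U$'s. For $n\leq n_0$ put $U_n=M_nx^{(n_0)}$. Given $x^{(n_0)}$, the variables $f(U_n)$ are deterministic for $n\leq n_0$ and i.i.d.\ for $n>n_0$, as in Theorem \ref{iid}.

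For all $n$, the distance modulo one between $U_n$ and $M_nx$ is at most $CN^{-5}$. Since $M_nx$ is uniform modulo one and $f$ has bounded variation,
\[
\E|f(U_n)-f(M_nx)|\leq CN^{-5}.
\]
A change of size $t$ in one input changes the matrix by $O(tN^{-1/2})$ in norm. So the expected total change is $O(N^{-9/2})$, and (\ref{couple}) follows from Markov's inequality. For instance, Theorem \ref{main} holds for
\[
X_{ij}=\frac2{\sqrt N}\cos\big(2\pi\,2^{(i+j)^2}x_1\big)\cos\big(2\pi\,2^{(i-j)^2}x_2\big).
\]

\subsection{The sequence $2^n$}

Assume (B). The fractional part $y$ of $M_nx$ is uniform, and $f(M_nx)$ is a function of its first digit in base $q$. All later terms are functions of the fractional part of $qy$, which is independent of this digit. So the variables $f(M_nx)$ are i.i.d., and no approximation is needed. This completes the proof of Theorem \ref{main}.

In particular let $M_{n,1}=M_{n,2}=2^n$, and let $f_1=f_2$ be equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$. If $u_1,u_2,\ldots$ and $v_1,v_2,\ldots$ are the binary digits of $x_1$ and $x_2$, then
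\[
X_{ij}=N^{-1/2}(-1)^{u_{i+j+1}+v_{|i-j|+1}} .
\]
This matrix depends on $3N-1$ bits and has GOE statistics at every energy in the bulk. For the same sequences L\"obbe \cite{L14} gave a trigonometric polynomial $f$ for which the moments do not even converge to those of the semicircle law. So for $M_n=2^n$ some condition on $f$ is needed.

\end{document}
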